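# The Exact Price of Layerwise Feasibility in Black-Box Dual Unrolling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained dual unrolling trains a network of multiplier updates so that the mean constraint violation contracts by a chosen factor $\beta$ per layer. We determine what this costs in optimality. We consider $m$ linear constraints, a smooth and strongly concave dual function with condition number $\kappa$, and layers that see the dual function only locally at their own iterates. From a start with equal positive slacks, we find the exact minimax dual gap for every $m$, $\kappa$ and depth $L$. It is proportional to $\rho^{2L}$, where
$$\rho=1-\frac{2}{\kappa+1+(\kappa-1)\sqrt m},$$
and dual ascent with a shrinking safety margin attains it. For arbitrary starts we prove a threshold at $\beta_\star=1-1/\sqrt\kappa$. A mean violation of order $\beta_\star^{\,l}$ at layer $l$ is compatible with a gap of order $\beta_\star^{2L}$. For any $\beta<\beta_\star$ and all $m\ge m_0(\kappa,\beta)$, a mean violation of order $\beta^l$ forces a mean gap of order $\rho^{2L}$ on one fixed distribution. The depth per digit of accuracy thus jumps from order $\sqrt\kappa$ to order $\kappa\sqrt m$.

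## I. Introduction

Unrolled optimizers replace the iterations of a solver by a few trained layers. For constrained problems, Hadou and Ribeiro [1] proposed constrained dual unrolling (CDU). A primal network minimizes the Lagrangian, and a dual network queries it to produce multipliers $\lambda_0,\dots,\lambda_L$. Training forces the mean violation of the primal responses to contract by a factor $\beta$ per layer. Their Theorem 2 bounds the mean violation by a multiple of $\beta^L$ plus a floor, and bounds the mean dual gap by approximation and sampling errors. It does not say whether a smaller $\beta$, or a larger number of constraints, requires more layers.

In this paper, we show that both can, and we compute the exact rate. A dual layer does not know the curvature ahead of it. Feasibility limits the *length* of its step by the slack of a *single* constraint, while the distance to the optimum is about $\sqrt m$ times that slack. Once the permitted violation falls faster than any method can converge, the network must obey this limit from then on.

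Without feasibility requirements, the optimal rate does not grow worse with dimension. Drori and Taylor [2] proved that $1-1/\sqrt\kappa$ is optimal for deterministic first-order methods in high dimension. The triple momentum method attains it [3], as do its projected and proximal versions [4], [5]. Standard analyses of dual methods bound the violation but allow infeasible iterates [6].

The closest work concerns safe dual methods. Turan and Alizadeh [7] keep every response feasible in network utility maximization by means of a diminishing margin, and they ask whether such a method can be accelerated. Usmanova and Levy [8] treat a single smooth constraint. Constraint tightening is also standard in predictive control [9], and we do not claim that idea. Our contribution is the matching lower bound, with its dependence on $m$, and the threshold in $\beta$. We know of no earlier result of either kind. They rule out safe acceleration for our problem class, which differs from the separable class of [7].

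For layers with local access to the dual function, we prove the following.

- We find the exact minimax gap from a start with equal slacks, under either the CDU constraints or a fixed violation tolerance (Section IV-C).
- We show that improving the violation rate beyond $1-1/\sqrt\kappa$ by any amount slows the optimal rate to $\rho$, provided $m$ is large enough (Section IV-D).
- We extend the exact formula to conic constraints, where $\sqrt m$ becomes the inverse width of the cone (Section V).

## II. Dual Unrolling with Layerwise Feasibility

### A. Dual Formulation

Consider the problem
$$\min_x\ f_0(x)\quad\text{s.t.}\quad \mathbf f(x):=\mathbf Ax-\mathbf b\le 0, \tag{1}$$
with strongly convex $f_0$ and $m$ constraints. Let $x^\star(\lambda)$ minimize $f_0+\lambda^\top\mathbf f$, and let $d(\lambda)$ be the negative of the minimum value. Then $\nabla d(\lambda)=-\mathbf f(x^\star(\lambda))$ is the vector of slacks. With $\lambda^\star$ the minimizer of $d$ on $\mathbb R^m_+$, the violation and the dual gap are
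$$V(\lambda)=\big\|[-\nabla d(\lambda)]_+\big\|,\qquad \Delta(\lambda)=d(\lambda)-d(\lambda^\star).$$
Norms are Euclidean. We take the primal network to be exact, so the costs below are not caused by primal approximation error.

### B. Layerwise Constraints

CDU imposes
$$\mathbb E\,V(\lambda_l)\le\beta\,\mathbb E\,V(\lambda_{l-1}),\qquad 1\le l\le L, \tag{2}$$
in expectation over a distribution of problems. When (2) holds approximately, [1, Lemma 2] yields a guarantee of the form
$$\mathbb E\,V(\lambda_l)\le C\beta^l+\eta,\qquad 0\le l\le L. \tag{3}$$
If (2) holds exactly, then (3) holds with $\eta=0$. We ask how small $\mathbb E\,\Delta(\lambda_L)$ can be under (2) or (3).

## III. Tightened Dual Ascent

Fix $\kappa>1$ and write
$$\nu=\sqrt m,\qquad \tau=\kappa-1,\qquad \rho=\frac{\tau(\nu+1)}{\tau(\nu+1)+2},\qquad \beta_\star=1-\frac1{\sqrt\kappa}.$$
Tightened dual ascent with margins $s_l$ is the iteration
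$$\lambda_{l+1}=\Big[\lambda_l+\tfrac{2}{\kappa+1}\big(\mathbf f(x^\star(\lambda_l))+s_{l+1}\mathbf 1\big)\Big]_+ . \tag{4}$$
We track it through the optimality residual of the tightened problem,
$$\operatorname{res}_s(\lambda)=\operatorname{dist}\big(s\mathbf 1,\ \nabla d(\lambda)+\mathcal N(\lambda)\big),$$
where $\mathcal N(\lambda)$ is the normal cone of $\mathbb R^m_+$ at $\lambda$. The response is feasible whenever this residual is at most $s$. The method lowers the margin by the factor $\rho$ per layer, which preserves that inequality.

## IV. Theoretical Analysis

We first analyze one step of (4) and show that no feasible step can do better. We then iterate both bounds, and finally remove the feasible start.

### A. Assumptions

**Assumption 1 (Conditioning).** *The function $d$ belongs to the class $\mathcal F_\kappa$ of $1$-strongly convex functions on $\mathbb R^m$ with $\kappa$-Lipschitz gradient.*

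After scaling, this holds when $f_0$ is smooth and strongly convex and $\mathbf A$ has full row rank. Conversely, every $d\in\mathcal F_\kappa$ arises from the problem $\min\{d^*(-x):x\le0\}$, where $d^*$ is the convex conjugate. This problem is smooth, strongly convex and strictly feasible, as required in [1]. We identify instances with functions $d$ in this way, so all our hard instances share the same constraints.

**Assumption 2 (Local dual layers).** *Each $\lambda_l\in\mathbb R^m_+$ is a measurable function of the instance and of an independent random seed. For a fixed seed, $\lambda_l$ is unchanged if $d$ is replaced by an instance that agrees with it near $\lambda_0,\dots,\lambda_{l-1}$.*

This is the local oracle model of [10]. The layers may have unlimited size and memory, know the problem distribution, and differentiate through the primal network. They may not inspect the objective away from the primal responses.

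Some such restriction is necessary, since an unrestricted function of the instance can output $\lambda^\star$ at once. The graph layers in [1] also receive the problem data directly. Our lower bounds do not cover what they extract by that route.

### B. One Layer

**Lemma 1 (Tightened step).** *Under Assumption 1, let $q=\tau/(\kappa+1)$ and $\zeta\ge0$.*

*(a) A step of (4) with margin $s$ multiplies $\operatorname{res}_s$ by at most $q$.*

*(b) If $\operatorname{res}_{s_l}(\lambda_l)\le s_l+\zeta$ and $s_{l+1}+\zeta=\rho(s_l+\zeta)$, then $\operatorname{res}_{s_{l+1}}(\lambda_{l+1})\le s_{l+1}+\zeta$.*

*(c) For $s\ge0$, we have $V\le[\operatorname{res}_s-s]_+$ and $\Delta\le\frac12(\operatorname{res}_s+\nu s)^2$.*

The proof is in Appendix A. For the converse we hide a wall of high curvature just beyond the points already visited. Let $e_i$ be the $i$-th coordinate vector and $w_i=\mathbf 1/\nu+e_i$. Define
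$$d_0(y)=\tfrac12\|y\|^2,\qquad d_{i,h}(y)=\tfrac12\|y\|^2+\frac{\tau}{2\|w_i\|^2}\,[h-w_i^\top y]_+^2 . \tag{5}$$
These functions lie in $\mathcal F_\kappa$, and $d_{i,h}=d_0$ near every $y$ with $w_i^\top y>h$.

**Lemma 2 (Hidden walls).** *If $\|[-\nabla d_{j,h}(y)]_+\|\le\zeta$ for all $j$, then $w_i^\top y\ge\rho\,(h-2\zeta/\tau)$ for all $i$.*

*Proof.* Since $\|w_j\|^2=2e_j^\top w_j$, the $j$-th entry of $\nabla d_{j,h}(y)$ is $y_j-\frac\tau2[h-w_j^\top y]_+$. Put $a=2/\tau$ and $h'=h-a\zeta$. Let $\bar y$ be the mean of the entries of $y$, so that $w_j^\top y=\nu\bar y+y_j$. The hypothesis gives
$$\nu\bar y+(1+a)y_j\ge h'\qquad\text{for all }j.$$
Averaging over $j$ yields $\bar y\ge h'/(\nu+1+a)$. Therefore
$$(1+a)\,w_i^\top y\ \ge\ h'+a\nu\bar y\ \ge\ (1+a)\frac{\nu+1}{\nu+1+a}\,h'=(1+a)\rho h'.\qquad\blacksquare$$

Each wall is tilted halfway between the direction of travel and one coordinate axis. Crossing it turns progress shared among all $m$ constraints into a loss of slack in one of them. The resulting factor $\rho$ is the same as in Lemma 1.

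### C. The Exact Rate from a Feasible Start

Fix $\sigma>0$ and a start $\lambda_0\ge\sigma\mathbf 1$. Let $\mathcal C$ be the set of $d\in\mathcal F_\kappa$ with $\nabla d(\lambda_0)=\sigma\mathbf 1$. For a tolerance $\zeta\ge0$, put
$$R=\sigma\nu,\qquad R_l=\rho^l(R+\nu\zeta)-\nu\zeta .$$

**Theorem 1 (Exact minimax gap).** *Let $m\ge1$, $\kappa>1$ and $L\ge0$. Consider networks that start at $\lambda_0$ and satisfy Assumption 2.*

*(i) Suppose that $V(\lambda_l)\le\zeta$ almost surely for all $l\le L$ on each instance in $\mathcal C$. Then $\Delta(\lambda_L)\ge\frac12[R_L]_+^2$ almost surely on some instance in $\mathcal C$.*

*(ii) If $R_L\ge\zeta$, then (4) with $s_l=(R_l-\zeta)/(\nu+1)$ satisfies $V(\lambda_l)\le\zeta$ for all $l\le L$ and $\Delta(\lambda_L)\le\frac12R_L^2$ on each instance in $\mathcal C$.*

*(iii) For each $\delta\in(0,1)$ there is a distribution on $\mathcal C$, independent of $L$, under which (2) with any $\beta\ge0$ implies*
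$$\mathbb E\,\Delta(\lambda_L)\ge(1-\delta)\,\tfrac12R^2\rho^{2L}.$$

The proof is in Appendix B. With $\zeta=0$, the method in (ii) satisfies (2) for every $\beta$ and every distribution on $\mathcal C$. So $\frac12R^2\rho^{2L}$ is the exact minimax gap under the CDU constraints. In the worst case, training, memory and higher derivatives do not improve on (4), even by a constant factor.

The time constant is $(1-\rho)^{-1}=1+\tau(\nu+1)/2$. With the $m=812$ constraints used in [1] and, say, $\kappa=100$, this is about $1461$ layers. Without feasibility requirements it is $10$.

The hard objectives are simple. Up to a linear term, the objective corresponding to $d_{i,h}$ is
$$\tfrac12\|x\|^2-\frac{\tau}{2\kappa\|w_i\|^2}[h+w_i^\top x]_+^2,$$
which has two quadratic pieces. One piece would not suffice, because a quadratic is determined by its local behavior.

The assumptions of [1] make the dual function smooth but do not bound its condition number. In that setting, accelerated methods reach a gap of order $1/L^2$, while the layerwise constraints force order at least $\min\{1,\sqrt m/L\}$.

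**Corollary 1.** *For all $\Lambda,D>0$ and $L\ge1$ there is a distribution of instances with $\Lambda$-Lipschitz $\nabla d$ and a common feasible start within distance $D$ of $\lambda^\star$. For networks with this start, Assumption 2 and (2) imply*
$$\mathbb E\,\Delta(\lambda_L)\ge\frac{\Lambda D^2}{6}\cdot\frac{\sqrt m+1}{\sqrt m+1+4L}.$$

### D. The Threshold in the Contraction Factor

Theorem 1(iii) uses the fact that a zero violation must remain zero under (2). Guarantee (3) is much weaker. It allows any start, violations at every layer, and large violations on rare instances. The same rate nevertheless governs it once $\beta<\beta_\star$.

**Theorem 2 (Threshold).** *Let Assumptions 1 and 2 hold.*

*(i) From any start, some network satisfies $V(\lambda_l)^2+\Delta(\lambda_l)\le C_\kappa\,\Delta(\lambda_0)\,\beta_\star^{2l}$ for all $l$ on every instance. The constant $C_\kappa$ depends only on $\kappa$.*

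*(ii) From any start, let $s=\operatorname{res}_0(\lambda_0)$ and $l_0=\lceil\frac\kappa2\log(1+\nu)\rceil$. With suitable margins, (4) satisfies $V(\lambda_l)\le\nu s$ for $l<l_0$, and*
$$V(\lambda_l)=0,\qquad \Delta(\lambda_l)\le\tfrac12(1+\nu)^2s^2\rho^{2(l-l_0)}\qquad\text{for } l\ge l_0 .$$

*(iii) Let $0<\beta<\beta_\star$. There are $m_0$ and $c_0$, depending only on $(\kappa,\beta)$, such that each $m\ge m_0$ admits a distribution on $\mathcal F_\kappa$ with the following property. For all $C\ge1$, $\eta\ge0$ and $L\ge0$, every network that satisfies (3) has*
$$\sqrt{\mathbb E\,\Delta(\lambda_L)}+(L+2)^5\,\eta\ \ge\ (Cm)^{-c_0}\rho^L . \tag{6}$$
*All instances in this distribution have their unconstrained minimizer in one fixed ball inside $\mathbb R^m_+$.*

Parts (i) and (ii) are proved in Appendix C, and part (iii) in Appendix D. The rate in (i) is known [3]–[5]. We include a proof because we need the bound at the queried multipliers, and those must be nonnegative.

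Take $\eta=0$. On the distribution in (iii), the method in (ii) satisfies (3) for a suitable $C$. The optimal mean gap there is therefore $\Theta(\rho^{2L})$ as $L\to\infty$. For $\beta\ge\beta_\star$ it is $O(\beta_\star^{2L})$ by (i). The method in (i) satisfies (3), but we do not claim that it satisfies (2).

For $\eta>0$, inequality (6) limits the two conclusions of [1, Theorem 2] jointly. The feasibility floor and the square root of the gap cannot both decay at an exponential rate better than $\rho$.

The location of the threshold is sharp in the limit of many constraints. If $(1-\beta)\sqrt\kappa$ is a fixed number greater than one, our $m_0$ is polynomial in $\kappa$. It is still far larger than the problem sizes in [1], and we do not locate the threshold for small $m$.

## V. Conic Constraints

Replace the constraint in (1) by $\mathbf b-\mathbf Ax\in K$, where $K\ne\mathbb R^m$ is a closed convex cone with nonempty interior. Multipliers now lie in the dual cone $K^*$, the projection in (4) is onto $K^*$, and $V=\operatorname{dist}(\nabla d,K)$. Let $e$ be the shortest vector such that $K$ contains the unit ball centered at $e$. The number $1/\|e\|$ is the width of $K$ [11].

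**Proposition 1.** *Theorem 1 holds for $K$, with $e$ in place of $\mathbf 1$, with $\nu=\|e\|$, and with $\lambda_0\in\sigma e+K^*$.*

The proof is in Appendix E. The value of $\nu^2$ is $m$ for the orthant, $2$ for a second-order cone, and $k$ for $k\times k$ semidefinite matrices. It adds over products of cones. These are the standard barrier parameters of the same cones. The square-root factor familiar from interior-point methods [12] thus appears here as an exact oracle complexity.

## VI. Conclusions

For dual layers with local information, the contraction factor in CDU can decide the optimality rate. From a start with equal slacks, every factor leads to the minimax rate $\rho$. From an arbitrary start and with enough constraints, every factor below $1-1/\sqrt\kappa$ limits the rate to $\rho$. The cost arises because each multiplier is both a probe and a constrained output, which suggests architectures that separate these roles. The threshold for small $m$ and the sharp dependence on $m$ in Corollary 1 remain open.

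## Appendix A: Proof of Lemma 1

(a) This is the residual contraction of the proximal gradient method [13]. Let $\epsilon=2/(\kappa+1)$, and recall that $G(\lambda)=\lambda-\epsilon\nabla d(\lambda)$ is $q$-Lipschitz. Let $n\in\mathcal N(\lambda)$ attain $\operatorname{res}_s(\lambda)$, and let $\lambda^+$ be the next iterate. Since $\lambda=[\lambda+\epsilon n]_+$ and projection is nonexpansive, $\|\lambda^+-\lambda\|\le\epsilon\operatorname{res}_s(\lambda)$.

The vector $n^+=(G(\lambda)-\lambda^+)/\epsilon+s\mathbf 1$ lies in $\mathcal N(\lambda^+)$, and
$$\|\nabla d(\lambda^+)+n^+-s\mathbf 1\|=\|G(\lambda)-G(\lambda^+)\|/\epsilon\le q\operatorname{res}_s(\lambda).$$

(b) We have $|\operatorname{res}_s-\operatorname{res}_{s'}|\le\nu|s-s'|$. By (a), the new residual is at most $q(1+\nu(1-\rho))(s_l+\zeta)$. This equals $\rho(s_l+\zeta)$ because $\rho=q(1+\nu)/(1+q\nu)$.

(c) The orthant contains the ball of radius $s$ around $s\mathbf 1$, and it contains $-\mathcal N(\lambda)$. This gives the first bound. Strong convexity gives $\Delta\le\frac12\operatorname{res}_0^2$, which implies the second. $\blacksquare$

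## Appendix B: Proofs of Theorem 1 and Corollary 1

(i) Use the coordinates $y=\lambda-\lambda_0+\sigma\mathbf 1$. Put $h_l=(\nu+1)R_l/\nu$. This sequence decreases from $h_0=\sigma(\nu+1)$. The identity $2\rho/\tau=(1-\rho)(\nu+1)$ gives $h_{l+1}=\rho(h_l-2\zeta/\tau)$.

Let $\mathcal H$ consist of $d_0$ and all $d_{i,h}$ with rational $h<h_0$. This is a countable subset of $\mathcal C$. For almost every seed, the violation bound therefore holds on all of $\mathcal H$. Fix such a seed, and let $y^0,y^1,\dots$ be the run on $d_0$.

We claim that $\min_iw_i^\top y^l\ge h_l$ for all $l\le L$. Equality holds at $l=0$. Assume the claim up to some $l<L$, and take a rational $h<h_l$. Each $d_{j,h}$ agrees with $d_0$ near $y^0,\dots,y^l$, so its run also reaches $y^{l+1}$. Lemma 2 gives $\min_iw_i^\top y^{l+1}\ge\rho(h-2\zeta/\tau)$. Letting $h\uparrow h_l$ proves the claim.

Averaging over $i$ gives $(\nu+1)\bar y^L\ge h_L$. Hence $\|y^L\|\ge\nu\bar y^L\ge R_L$. The gap on $d_0$ is $\frac12\|y^L\|^2$, which proves (i).

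(ii) The margins are nonnegative for $l\le L$, and $s_l+\zeta=\rho^l\nu(\sigma+\zeta)/(\nu+1)$. Also $\operatorname{res}_{s_0}(\lambda_0)\le\nu(\sigma-s_0)=s_0+\zeta$. Lemma 1(b) propagates this inequality. Lemma 1(c) then gives $V(\lambda_l)\le\zeta$ and
$$\Delta(\lambda_L)\le\tfrac12\big((\nu+1)s_L+\zeta\big)^2=\tfrac12R_L^2.$$

(iii) Give $d_0$ mass $1-\delta$, and give every other member of $\mathcal H$ positive mass. Since $V(\lambda_0)=0$, constraint (2) forces zero violation almost surely on every member. The proof of (i) applies with $\zeta=0$.

For Corollary 1, apply (iii) with $R=D$ and $\kappa=1+4L/(\nu+1)$, and multiply every instance by $\Lambda/\kappa$. Before scaling, strong convexity gives $\|\lambda_0-\lambda^\star\|\le\operatorname{res}_0(\lambda_0)\le D$. Also $\rho^{2L}=(1+\frac1{2L})^{-2L}\ge\exp(-1)$. For small $\delta$, the mean gap is therefore at least $\Lambda D^2/(6\kappa)$. $\blacksquare$

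## Appendix C: Proof of Theorem 2(i) and (ii)

(i) In this part write $\theta=\kappa^{-1/2}$ and $\beta=1-\theta$. Starting from $z_0=v_0=\lambda_0$, run the following projected form of the triple momentum method:
$$\lambda_k=\frac{\theta z_k+v_k}{1+\theta},\qquad z_{k+1}=\big[\beta z_k+\theta(\lambda_k-\nabla d(\lambda_k))\big]_+,\qquad v_{k+1}=\beta^2v_k+(1-\beta^2)z_{k+1}.$$
All multipliers are nonnegative.

Translate so that $\lambda^\star=0$, and put $c=\nabla d(0)\ge0$. The function $G(y)=d(y)-d(0)-c^\top y-\frac12\|y\|^2$ is convex and $\tau$-smooth, with minimum value $0$ at $0$. Define
$$g_k=\nabla G(\lambda_k),\qquad p_k=\lambda_k-\frac{g_k}\tau,\qquad D_k=G(\lambda_k)-\frac{\|g_k\|^2}{2\tau}\ge0,\qquad n_{k+1}=\beta z_k-\theta g_k-z_{k+1}.$$

Let $\phi(y)=\theta c^\top y$ on the translated orthant and $\phi=+\infty$ elsewhere. Then $\phi\ge0=\phi(0)$ and $n_k\in\partial\phi(z_k)$ for $k\ge1$. With $a_k=n_k^\top z_k$, this gives
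$$a_k\ge\phi(z_k)\ge0,\qquad n_k^\top z_{k+1}\le a_k+a_{k+1}. \tag{7}$$

Smooth convex functions satisfy $G(y)\ge G(\lambda_k)+g_k^\top(y-\lambda_k)+\|\nabla G(y)-g_k\|^2/(2\tau)$. Apply this at $y=0$ and $y=\lambda_{k-1}$, with weights $1-\beta^2$ and $\beta^2$:
$$D_k-\beta^2D_{k-1}\le g_k^\top(p_k-\beta^2p_{k-1}).$$
Since $\tau=\beta(1+\theta)/\theta^2$, the updates give
$$\beta(1+\theta)(p_k-\beta^2p_{k-1})=\theta\,(\beta z_k+z_{k+1}+n_{k+1}-\beta^2n_k).$$
Substituting $\theta g_k=\beta z_k-z_{k+1}-n_{k+1}$, we obtain
$$\beta(1+\theta)(D_k-\beta^2D_{k-1})\le\beta^2\|z_k\|^2-\|z_{k+1}+n_{k+1}\|^2-\beta^3a_k+\beta^2n_k^\top(z_{k+1}+n_{k+1}).$$

Let $E_k=\beta(1+\theta)D_{k-1}+\|z_k\|^2+a_k+\frac12\|n_k\|^2$. By (7) and $2n_k^\top n_{k+1}\le\|n_k\|^2+\|n_{k+1}\|^2$,
$$E_{k+1}+(1-\beta^2)a_{k+1}\le\beta^2E_k .$$
Both $E_1\le D_0+\|\beta z_0-\theta g_0\|^2$ and $\phi(z_0)$ are $O_\kappa(\Delta(\lambda_0))$. Hence so are $\sup_k\beta^{-2k}\|z_k\|^2$ and $\sum_k\beta^{-2k}\phi(z_k)$.

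Now $v_k=\beta^{2k}z_0+(1-\beta^2)\sum_{j=1}^k\beta^{2(k-j)}z_j$. It follows that $\|\lambda_k\|^2$ and $\phi(\lambda_k)$ are $O_\kappa(\Delta(\lambda_0)\beta^{2k})$. Finally, $V(\lambda_k)\le\kappa\|\lambda_k\|$ and $\Delta(\lambda_k)\le\phi(\lambda_k)/\theta+\frac\kappa2\|\lambda_k\|^2$.

(ii) Hold the margin at $s$ for $l_0$ steps. Initially $\operatorname{res}_s\le(1+\nu)s$. Since $\log(1/q)\ge2/\kappa$, Lemma 1(a) gives $\operatorname{res}_s(\lambda_{l_0})\le s$. From then on multiply the margin by $\rho$ at each step. Lemma 1(b) and (c), with $\zeta=0$, give all the claims. $\blacksquare$

## Appendix D: Proof of Theorem 2(iii)

The instance has two parts. Nested random chains first delay the network until the violation allowed by (3) is negligible compared with its distance to the optimum. The walls of Lemma 2 then control all later layers. The chain is adapted from Drori and Taylor [2]. Random rotations [14] and repetition at smaller scales [10] are standard devices. Balls $B(z,r)$ are closed.

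### 1. Smoothing

For a finite $1$-strongly convex function $\psi$, let
$$d_\psi(\lambda)=\min_u\Big\{\frac\kappa\tau\psi(u)+\frac\kappa2\|\lambda-u\|^2\Big\}.$$
This Moreau envelope is $\kappa$-smooth and has strong convexity $(\tau/\kappa+1/\kappa)^{-1}=1$. The minimizing point $u=P(\lambda)$ is characterized by the first relation in
$$\tau(\lambda-u)\in\partial\psi(u),\qquad \nabla d_\psi(\lambda)=\kappa(\lambda-u). \tag{8}$$
The map $P$ is nonexpansive and fixes the common minimizer of $\psi$ and $d_\psi$. If two such functions agree near $P(\lambda)$, their envelopes agree near $\lambda$.

### 2. Chains

Put $\alpha=\sqrt\kappa$ and $\chi=(\beta+\beta_\star)/2$. Since $\alpha(1-\beta_\star^2)=1+\beta_\star$, there is $\gamma>1$ with
$$\alpha(1-\chi^2)=1+\gamma^3\beta_\star .$$
Let $\omega=(\gamma-1)\beta_\star\le\alpha$, and note that $\sum_{j\ge1}\chi^j\le\alpha-1$. Choose $M\ge\alpha$ such that $\frac{\gamma-1}2(x-\alpha)^2>2\kappa(x+1)$ for all $x\ge M$. Call $\Psi$ a *bump* if it vanishes outside $B(0,M)$ and $\Psi+\frac{\gamma-1}2\|\cdot\|^2$ is convex.

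As $\chi>\beta$, we can choose $N\ge1$ with
$$r:=\frac{\omega\chi^N}{4\alpha M}\ge8\beta^N .$$
Set $M'=(\tau+\gamma)M+2\alpha$, $\delta=\omega\chi^{2N}/(4\alpha M')$ and $m_0=\lceil N+2N^2/\delta^2\rceil$. If $(1-\beta)\sqrt\kappa>1$ is fixed and $\kappa\to\infty$, then $\gamma$ tends to a constant greater than one. We may then take $M=O(\kappa)$ and $N=O(\sqrt\kappa\log\kappa)$, which gives $m_0=\kappa^{O(1)}$.

For an orthonormal frame $U=(u_1,\dots,u_N)$, define
$$p_k=\sum_{j\le k}\chi^ju_j+\alpha\chi^{k+1}u_{k+1}\quad(0\le k<N),\qquad p_N=\sum_{j\le N}\chi^ju_j,$$
$$S_k=\sum_{j=k+1}^N\chi^{2j},\qquad A_k(v)=\gamma\beta_\star S_k-p_k^\top v,$$
$$\Psi_U^k(v)=\Big[\kappa+\max_{0\le j\le k}A_j(v)-\tfrac{\gamma-1}2[\|v\|-\alpha]_+^2\Big]_+\qquad(0\le k\le N).$$
The coefficients of each $p_k$ sum to at most $2\alpha$, and $\gamma\beta_\star S_k\le\alpha$. The function $\|v\|^2-[\|v\|-\alpha]_+^2$ is convex. Hence each $\Psi_U^k$ is a bump.

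Let $z_U=p_N/\gamma$. For $k<N$ we have $\alpha\chi^{2k+2}\ge(1+\gamma^3\beta_\star)S_k$, so
$$A_N(z_U)-A_k(z_U)=\frac{\alpha\chi^{2k+2}-S_k}{\gamma}-\gamma\beta_\star S_k\ge\omega\chi^{2k+2}.$$
Also $\|p_k-p_N\|\le2\alpha\chi^{k+1}$. Therefore $A_N=\max_kA_k$ on the *core* $B(z_U,2Mr)$. The core lies in $B(0,\alpha)$, because $\|z_U\|\le\alpha-1$ and $2Mr\le\frac12$. On the core, $\Psi_U^N(v)=\kappa-\gamma z_U^\top v$.

### 3. The Distribution

Take independent uniformly random frames $U_0,U_1,\dots$. Put $z_0=M\mathbf 1$ and $z_{t+1}=z_t+r^tz_{U_t}$. For a bump $\Psi$, write $\Psi^{[t]}(u)=r^{2t}\Psi((u-z_t)/r^t)$. Define
$$\psi_0(u)=\tfrac\gamma2\|u-z_0\|^2,\qquad \psi_{t,k}=\psi_t+(\Psi^k_{U_t})^{[t]},\qquad \psi_{t+1}=\psi_{t,N}.$$

By the formula on the core and induction, $\psi_t(u)$ equals $\frac\gamma2\|u-z_t\|^2$ plus a constant on $B(z_t,2Mr^t)$. Convexity is a local property, so the same induction shows that $\psi_t+\Psi^{[t]}$ is $1$-strongly convex for every bump $\Psi$. Its minimizer lies in $B(z_t,Mr^t)\subset B(z_0,M)\subset\mathbb R^m_+$.

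Next define the walls. For $l\ge0$, let
$$h=\frac1{6\nu},\qquad h_l=h\rho^l\,\frac{l+2}{l+1},\qquad W_{i,l}(v)=\kappa\operatorname{dist}\big(v,\{v':w_i^\top v'\ge\tau h_l/\kappa\}\big).$$
For $W=0$ or $W=W_{i,l}$, put
$$\Omega_W(v)=\big[W(v)+\tfrac{\gamma-1}2(1-\|v\|^2)\big]_+ .$$
This is a bump, since $W$ is convex and $0\le W(v)\le\kappa(\|v\|+1)$. On the unit ball, $\frac\gamma2\|v\|^2+\Omega_W(v)$ equals $\frac12\|v\|^2+W(v)$ plus a constant.

Draw $T\ge1$ with probability $2^{-T}$. Independently, draw $W=0$ with probability $\frac12$ and $W=W_{i,l}$ with probability $1/(2m(l+1)(l+2))$. The instance is the envelope of $\psi_T+\Omega_W^{[T]}$. We call the instance with $W=0$ the *base*.

From now on fix $T$. The symbol $\Pr$ refers to the seed and the frames. Extend the network beyond layer $L$ by repeating its last output.

### 4. The Delay

**Claim 1.** *There is an event $\mathcal E$ with $\Pr(\mathcal E)\ge2^{-T}$ on which the base run has $P(\lambda_n)\notin B(z_T,Mr^T)$ for all $n<TN$.*

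*Proof.* Write $n=tN+k$ with $0\le k<N$, and set $\psi_{t,-1}=\psi_t$. Let $\hat\lambda_n$ be multiplier number $n$ in the run on the envelope of $\psi_{t,k-1}$. It depends only on the seed, the earlier frames, and the vectors $u_1,\dots,u_k$ of $U_t$. Let $\mathcal E$ be the event that, for all $n<TN$,
$$|u_j^\top(\hat\lambda_n-z_t)|\le\delta\|\hat\lambda_n-z_t\|\qquad\text{for all }j>k,$$
where $u_j$ is taken from $U_t$.

Condition on the seed and the frames before $U_t$. By Markov's inequality for the squared inner product, each of the at most $N^2$ conditions in block $t$ fails with probability at most $1/((m-N)\delta^2)$. The block therefore succeeds with conditional probability at least $\frac12$. Hence $\Pr(\mathcal E)\ge2^{-T}$.

Assume $\mathcal E$, and let $u=P(\hat\lambda_n)$ be computed for $\psi_{t,k}$. We show that all later functions of the construction agree with $\psi_{t,k}$ near $u$, and that $u\notin B(z_T,Mr^T)$. Put $y=(\hat\lambda_n-z_t)/r^t$ and $v=(u-z_t)/r^t$. If $\|v\|>M$, both statements are immediate.

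Otherwise, (8) reads
$$(\tau+\vartheta)v=\tau y+\sum_{j\le k}\pi_jp_j,\qquad 1\le\vartheta\le\gamma,\quad \pi_j\ge0,\quad \sum_j\pi_j\le1 .$$
Thus $\tau\|y\|\le M'$. It follows that $u_{k+1}^\top v\le\delta M'+\alpha\chi^{k+1}/\kappa$, and that $|u_j^\top v|\le\delta M'$ for $j>k+1$. Since $\alpha(\alpha-1)/\kappa=\beta_\star$, every $j>k$ satisfies
$$A_j(v)-A_k(v)\le-\gamma\beta_\star\chi^{2k+2}+\beta_\star\chi^{2k+2}+3\alpha\delta M'<0 .$$
The later pieces of this chain are therefore inactive near $v$. Taking $j=N$ shows that $v$ lies outside the core, which contains the supports of all later bumps. This proves both statements.

By Assumption 2 and induction on $n$, the runs for $\psi_{t,k-1}$ and for all later functions begin with $\hat\lambda_0,\dots,\hat\lambda_n$. In particular this holds for the base. $\blacksquare$

### 5. The Walls

For a multiplier $\lambda$, put $y=(\lambda-z_T)/r^T$ and $v=(P(\lambda)-z_T)/r^T$, with $P$ computed for the base. Say that $\lambda$ *clears level $l$* if
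$$\|v\|>M\qquad\text{or}\qquad\min_iw_i^\top v>\tau h_l/\kappa .$$
In that case the base and the $m$ instances $W_{i,l}$ agree near $\lambda$. Moreover, $\lambda$ then clears all later levels. Let $\bar\tau=\min\{\tau,1\}$ and $\varepsilon_l=\bar\tau h\rho^l/(2(l+2)^2)$.

**Claim 2.** *If $V(\lambda)\le r^T\varepsilon_l$ on the base and on all $m$ instances $W_{j,l}$, then $\lambda$ clears level $l+1$.*

*Proof.* Suppose not. Then $\|v\|\le M$, and $w_i^\top v\le\tau h_{l+1}/\kappa\le2h$ for some $i$. By (8), the slack on the base is $r^T(\kappa/\tau)\vartheta v$ for some $\vartheta\ge1$. Hence $\|[-v]_+\|\le\varepsilon_l\le h/8$, and
$$\|v\|\le\mathbf 1^\top v+2\nu\varepsilon_l\le\nu(2h+3\varepsilon_l)\le\tfrac12 .$$
So $\vartheta=1$ and $v=\tau y/\kappa$.

Let $v'$ be the projection of $v$ onto the half-space that defines $W_{j,l}$. Both $\|v'\|$ and $\|v-v'\|$ are at most $\|v\|+h_l<1$. Therefore
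$$\tau(y-v')-v'=\kappa(v-v')\in\partial W_{j,l}(v').$$
By (8), $v'$ is the rescaled proximal point for the instance $W_{j,l}$. Its slack is $r^T\kappa(y-v')=r^T\nabla d_{j,h_l}(y)$, with $d_{j,h_l}$ as in (5). Lemma 2 now gives
$$w_i^\top y\ge\rho h_l-\frac{h\rho^{l+1}}{(l+2)^2}>\rho h_l-\frac{h\rho^{l+1}}{(l+1)(l+2)}=h_{l+1},$$
a contradiction. $\blacksquare$

### 6. The Violation Budget

Let $F_l\subset\mathcal E$ be the event that $l\ge0$ is the first index for which $\lambda_{TN+l}$, in the base run, fails to clear level $l+1$. On $F_l$, all earlier multipliers clear level $l$. For the first $TN$ of them this follows from Claim 1.

The base and the $m$ instances $W_{i,l}$ therefore produce the same $\lambda_{TN+l}$. By Claim 2, its violation exceeds $r^T\varepsilon_l$ on one of them. If $TN+l\le L$, then (3) gives
$$\Pr(F_l)\cdot\frac{2^{-T}}{2m(l+2)^2}\cdot r^T\varepsilon_l\le C\beta^{TN+l}+\eta .$$

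Put $H=24m\nu/\bar\tau$ and $S=\sum_{l\ge0}(l+2)^4(\beta/\beta_\star)^l<\infty$. We have $r\ge8\beta^N$ and $\rho\ge1-1/\kappa>\beta_\star$. Summing over $l\le L-TN$ yields
$$2^T\sum_l\Pr(F_l)\le HCS\,2^{-T}+H(4/r)^T(L+2)^5\rho^{-L}\eta .$$
Choose $T=\lceil\log_2(4HCS)\rceil$, so that the first term is at most $\frac14$. If the second term exceeds $\frac14$, then
$$(L+2)^5\eta\ge\frac{(r/4)^T}{4H}\,\rho^L. \tag{9}$$

Otherwise, with probability at least $2^{-T-1}$, the event $\mathcal E$ occurs and none of these $F_l$ does. In that case $\lambda_L$ clears level $L$ in the base run, whether or not $L\ge TN$. Since $\|w_i\|\le2$ and $P$ is nonexpansive,
$$\|\lambda_L-z_T\|\ge r^T\|v\|\ge r^T\,\frac{\tau h\rho^L}{2\kappa}.$$
On the base, $\Delta(\lambda_L)\ge\frac12\|\lambda_L-z_T\|^2$. This value of $T$ together with $W=0$ is drawn with probability $2^{-T-1}$. Hence
$$\sqrt{\mathbb E\,\Delta(\lambda_L)}\ge\frac{(r/2)^T\,\tau h}{6\kappa}\,\rho^L. \tag{10}$$

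Finally, $2^T\le8HCS$ and $Cm\ge2$, while $r$ and $S$ depend only on $(\kappa,\beta)$. The coefficients in (9) and (10) are therefore at least $(Cm)^{-c_0}$ for some $c_0=c_0(\kappa,\beta)$. This proves (6). $\blacksquare$

## Appendix E: Proof of Proposition 1

The cone $K$ contains the unit ball around $e'$ if and only if $a^\top e'\ge1$ for all unit vectors $a\in K^*$. Let $z$ be the shortest vector in the convex hull of these unit vectors. It is nonzero because $K$ has interior. Write $z=\sum_j\pi_ja_j$ as a finite convex combination with positive weights.

Minimality gives $a^\top z\ge\|z\|^2$ for all unit $a\in K^*$, with equality at each $a_j$. So $z/\|z\|^2$ is an admissible center. Every admissible center has $z^\top e'\ge1$. Hence $e=z/\|z\|^2$ and $a_j^\top e=1$.

Put $w_j=e/\nu+a_j$, $y_j=a_j^\top y$ and $\bar y=\sum_j\pi_jy_j=e^\top y/\nu^2$. Then
$$\|w_j\|^2=2a_j^\top w_j,\qquad w_j^\top y=\nu\bar y+y_j,\qquad w_j^\top e=\nu+1,\qquad \|y\|\ge\nu\bar y .$$
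Moreover, $V\le\zeta$ implies $a_j^\top\nabla d\ge-\zeta$. These are the only properties used in Lemma 2 and in the lower bounds of Theorem 1, once averages are taken with the weights $\pi_j$. Lemma 1 uses only that $K$ contains $B(se,s)$ and the negative of every normal cone of $K^*$. Both facts hold here. $\blacksquare$
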